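# The sharp dimension-free bound on the power of a force-limited stochastic heat engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped heat engine can deliver unlimited power unless its control is restricted. Fu, Taghvaei, Chen and Georgiou proposed bounding the mean-square control force, divided by the friction coefficient, by a constant $M$ at all times. For a Carnot-like cycle with strokes of equal duration, they showed that the power is then at most $\frac M8(r-1)$ in every dimension, where $r=T_h/T_c$. We determine the best possible bound that does not depend on the dimension. For every periodic temperature profile that is bounded and bounded away from zero, the supremum of the power over all potentials and all dimensions is the value of an explicit variational problem for one scalar function of time. For the Carnot-like cycle we solve this problem for all temperatures and stroke durations. With equal strokes the supremum is $\frac M{16}(1-r^{-2})\log\frac{2r^2+r+1}{3r+1}$ for $r\le e^4$, and is asymptotic to $M\sqrt{(\log r)/8}$ as $r\to\infty$. For $r\le e^4$ we also obtain the exact trade-off between power and efficiency. The bounds are approached, at any prescribed period, by high-dimensional engines built from capacity-achieving codes.

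**Keywords:** Stochastic thermodynamics, Optimal transportation, Fisher information, Constrained optimal control

## I. Introduction

The second law limits the efficiency of a heat engine in terms of two temperatures alone. It places no limit on power, which depends on how fast energy can be exchanged and hence on a dynamical model. Curzon and Ahlborn [1] studied this question by postulating a law of heat conduction. Stochastic thermodynamics [2] starts instead from Brownian particles steered by a time-varying potential. In that framework Schmiedl and Seifert [3] computed the efficiency at maximal power of a Carnot-like cycle, and Aurell, Mejía-Monasterio and Muratore-Ginanneschi [4] related the least dissipation to optimal transport.

When the states visited by the engine are also optimized, the power is unbounded, so the limitations of the actuator must enter the problem. One may restrict the parameters of a given family of potentials [5], [6]. Fu, Taghvaei, Chen and Georgiou [7] allowed arbitrary potentials $U$ and required only that

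$$
\frac1\gamma\int_{\mathbb R^d}\|\nabla_xU(t,x)\|^2\rho(t,x)\,dx\le M \tag{1}
$$

throughout the cycle, where $\rho$ is the state and $\gamma$ the friction coefficient. For hot and cold strokes of equal duration they proved that, in every dimension,

$$
P\le \frac M8(r-1),\qquad r:=\frac{T_h}{T_c}. \tag{2}
$$

With Movilla Miangolarra [8, Prop. 4], they later showed that for a general periodic temperature $T(t)$ the power is at most the time average of $\frac M4(T_h/T(t)-1)$. They left open whether this is tight [8, Remark 4].

This paper determines how far these bounds can be improved while remaining independent of the dimension. Let $P_{\max}$ be the supremum of the power under (1), over all potentials and all $d$, for a given positive, bounded temperature profile that is bounded away from zero. We give an exact formula for $P_{\max}$ (Theorem 6) and evaluate it for all Carnot-like profiles (Theorem 7). In the setting of (2),

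$$
P_{\max}=\frac M{16}\Big(1-\frac1{r^2}\Big)\log\frac{2r^2+r+1}{3r+1}\qquad\text{for }1<r\le e^4\approx 54.6. \tag{3}
$$

At $r=2$ and $r=10$ this gives $0.0212M$ and $0.119M$, against $0.125M$ and $1.125M$ in (2). For larger $r$ the answer involves the root of at most one scalar equation. For $r\le e^4$ we also find the whole power–efficiency frontier. In that range the efficiency at maximal power is strictly less than half the Carnot efficiency (Theorem 9).

Our upper bounds hold in each dimension. The engines that approach them have growing dimension, and we do not determine the optimum for a fixed $d$. We also note that (3) is smaller than a lower bound stated in [7]. The cycle behind that bound satisfies (1) on the cold stroke only (Remark 3).

Section II sets up the model. Section III collects the facts about the heat flow that we need. Section IV reduces an arbitrary cycle to a superposition of scalar ones, and shows that nothing is lost in doing so. Section V contains the main results. Technical proofs are in the Appendix.

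## II. The stochastic model

### A. Overdamped dynamics

A particle in $\mathbb R^d$ obeys

$$
dX_t=-\frac1\gamma\nabla_xU(t,X_t)\,dt+\sqrt{\frac{2k_BT(t)}\gamma}\,dB_t .
$$

The *temperature profile* $T$ is measurable and $\tau$-periodic, with $0<T_c\le T(t)\le T_h$. Replacing $x$ by $\sqrt\gamma\,x$ and $T$ by $k_BT$, we take $\gamma=k_B=1$. This changes neither $M$ nor the power. The density $\rho_t$ of $X_t$ satisfies the Fokker–Planck equation

$$
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v:=-\nabla U-T\nabla\log\rho. \tag{4}
$$

We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of vector fields in $L^2(\rho)$. The entropy is $S(\rho)=-\int\rho\log\rho$, the Fisher information is $I(\rho)=\|\nabla\log\rho\|_\rho^2$, and $W_2$ is the quadratic Wasserstein distance. A *state* is a probability density with finite second moment and finite entropy. The mean-square force is $F(t)=\|\nabla U(t,\cdot)\|^2_{\rho_t}$.

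A *cycle* consists of a dimension $d$, a $\tau$-periodic potential, and a weakly continuous $\tau$-periodic family of states that solves (4) in the sense of distributions, with

$$
\int_0^\tau\big(F(t)+I(\rho_t)\big)\,dt<\infty .
$$

The potential need only be measurable in time. In particular, instantaneous adiabatic steps are allowed.

### B. Heat, force, and power

Along a cycle $S(\rho_t)$ is absolutely continuous, and

$$
\dot S=-\langle\nabla\log\rho,v\rangle_\rho,\qquad W_2(\rho_a,\rho_b)\le\int_a^b\|v\|_{\rho_t}\,dt; \tag{5}
$$

see [9, Thm. 8.3.1 and Ch. 10]. Heat is absorbed at the rate $\dot Q=\langle\nabla U,v\rangle_\rho$. Substituting $\nabla U=-v-T\nabla\log\rho$ gives

$$
\dot Q=T\dot S-\|v\|_\rho^2,\qquad F=\|v\|_\rho^2-2T\dot S+T^2I(\rho). \tag{6}
$$

By the first law, the work delivered in a period is the net heat absorbed. The power is therefore

$$
P=\frac1\tau\int_0^\tau\dot Q\,dt .
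$$

A cycle is *feasible* if $F(t)\le M$ for almost every $t$. We define $P_{\max}$ as the supremum of $P$ over feasible cycles in all dimensions, with the profile $T$ fixed.

## III. Entropy, Fisher information, and Wasserstein geometry

By (6), a cycle matters only through its entropy, its Fisher information and its speed. We relate these quantities by means of the heat semigroup $H_s\pi:=\pi*N(0,2s\,\mathrm{Id})$.

We use the following classical facts. If $\pi$ is a probability measure with finite second moment, then $s\mapsto I(H_s\pi)$ is continuous and strictly decreasing on $(0,\infty)$, is at most $d/(2s)$, and is the derivative of $S(H_s\pi)$ (de Bruijn's identity and Stam's inequality [10], [11]). For a state $\rho$, as $s\downarrow0$, we have $S(H_s\rho)\to S(\rho)$ and $I(H_s\rho)\to I(\rho)\in(0,\infty]$. The functional $I$ is convex. Finally, any two states on $\mathbb R^d$ satisfy

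$$
W_2(H_s\rho,\sigma)^2-W_2(\rho,\sigma)^2\le 2s\,\big(S(H_s\rho)-S(\sigma)\big), \tag{7}
$$

$$
S(\sigma)-S(\rho)\le\sqrt{I(\rho)}\;W_2(\rho,\sigma). \tag{8}
$$

These are the integrated evolution variational inequality [9, Ch. 11] and the HWI inequality of Otto and Villani [12].

### A. Relaxation times

For $\lambda>0$, let

$$
s_\rho(\lambda):=\inf\{s>0: I(H_s\rho)\le\lambda\}
$$

be the time that free diffusion takes to bring the Fisher information down to $\lambda$. This function is continuous, nonincreasing, and at most $d/(2\lambda)$. It is positive exactly when $\lambda<I(\rho)$. We need the following consequence of (7) and (8).

**Lemma 1.** *For any two states $\rho,\sigma$ on $\mathbb R^d$, the function $s_\rho-s_\sigma$ is integrable, and*

$$
\int_0^\infty(s_\rho-s_\sigma)\,d\lambda=S(\sigma)-S(\rho),\qquad \int_0^\infty(s_\rho-s_\sigma)^2\,d\lambda\le W_2(\rho,\sigma)^2. \tag{9}
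$$

*Proof.* See Appendix A. ∎

### B. States with a sharp threshold

Our engines are assembled from states whose Fisher information stays nearly constant under diffusion and then drops almost to zero.

**Lemma 2.** *Let $\nu>0$ and $0<\varepsilon<s_*$. In some dimension there is a finite mixture $g$ of nondegenerate Gaussians such that*

$$
|I(H_sg)-\nu|\le\varepsilon\quad\text{for }0\le s\le s_*-\varepsilon,\qquad I(H_sg)\le\varepsilon\quad\text{for }s\ge s_* .
$$

*Proof.* See Appendix B. ∎

**Remark 1.** The mixture is built on a capacity-achieving code for the Gaussian channel, and $s_*$ corresponds to the noise level at which decoding fails. The abrupt change in the estimation error of good codes, and hence in their Fisher information, is known; see Merhav, Guo and Shamai [13, Sec. 5.2] and the references there. Lemma 2 adapts this phenomenon to our purpose.

## IV. Cycles as superpositions of scalar modes

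A *mode* is a nonnegative, $\tau$-periodic, absolutely continuous function $y$ with $\dot y\in L^2(0,\tau)$. Its *load* and its *work* are

$$
\phi_y:=(T+\dot y)\mathbf 1_{\{y>0\}},\qquad w(y):=\int_0^\tau\phi_y(T-\phi_y)\,dt .
$$

One can think of $y$ as the amount, measured in diffusion time, by which a state of Lemma 2 is compressed below its threshold. Holding that state at the threshold requires almost no force. Since $\dot y=0$ almost everywhere on $\{y=0\}$,

$$
\phi_y(T-\phi_y)=-T\dot y-\dot y^2,\qquad \phi_y^2=\dot y^2+2T\dot y+T^2\mathbf 1_{\{y>0\}} . \tag{10}
$$

These expressions have the same form as (6). The next statement makes the correspondence exact.

**Proposition 3.**

*i) For every cycle there is a measurable family of modes $(y_\lambda)_{\lambda>0}$ such that*

$$
\int_0^\infty\phi_{y_\lambda}(t)^2\,d\lambda\le F(t)\ \text{ a.e.},\qquad \tau P\le\int_0^\infty w(y_\lambda)\,d\lambda .
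$$

*ii) Let $y_1,\dots,y_N$ be Lipschitz modes, and let $\nu_1,\dots,\nu_N,\delta>0$. There is a cycle with*

$$
F\le\sum_j\nu_j\phi_{y_j}^2+\delta\ \text{ a.e.},\qquad \tau P\ge\sum_j\nu_jw(y_j)-\delta .
$$

*Proof.* i) By (5) and (9), $t\mapsto s_{\rho_t}-s_{\rho_0}$ is an absolutely continuous curve in the Hilbert space $L^2(0,\infty)$. Its derivative $u(t,\lambda)$ satisfies

$$
\int u(t,\lambda)^2\,d\lambda\le\|v\|_{\rho_t}^2\quad\text{for a.e. }t .
$$

Set $y_\lambda(t)=s_{\rho_0}(\lambda)+\int_0^tu(t',\lambda)\,dt'$. For each $t$ we have $y_\lambda(t)=s_{\rho_t}(\lambda)$ for almost every $\lambda$. Applying this to a countable dense set of times that includes $\tau$ shows that almost every $y_\lambda$ is a mode. We replace the others by zero.

The set $\{\lambda:y_\lambda(t)>0\}$ has measure $I(\rho_t)$, and $u$ vanishes almost everywhere outside it. Hence $\iint|u|\le\int\sqrt{I(\rho_t)}\,\|v\|_{\rho_t}dt<\infty$. Fubini's theorem and the identity in (9) then give $\dot S=-\int u\,d\lambda$. Integrating (10) over $\lambda$ and comparing with (6), we get

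$$
\int\phi_{y_\lambda}^2\,d\lambda=\int u^2d\lambda-2T\dot S+T^2I\le F,\qquad
\int\phi_{y_\lambda}(T-\phi_{y_\lambda})\,d\lambda=T\dot S-\int u^2d\lambda\ge\dot Q .
$$

Integrating the second inequality in time completes the proof of i).

ii) Fix $s_*>\max_{j,t}y_j(t)$. Let $g_j$ be given by Lemma 2 for the parameters $\nu_j,s_*,\varepsilon$. With a separate block of coordinates $x_j$ for each $j$, define

$$
\rho^j_t=H_{s_*-y_j(t)}\,g_j,\qquad \rho_t(x)=\prod_j\rho_t^j(x_j),\qquad U(t,x)=-\sum_j\big(T(t)+\dot y_j(t)\big)\log\rho_t^j(x_j).
$$

The $j$th block of $v$ is $\dot y_j\nabla\log\rho^j$, and $\partial_t\rho^j=-\dot y_j\Delta\rho^j$. Thus (4) holds and we have a cycle. Writing $I_j(t)=I(\rho^j_t)$,

$$
F=\sum_j(T+\dot y_j)^2I_j,\qquad \dot Q=-\sum_j\dot y_j(T+\dot y_j)I_j .
$$

By Lemma 2 and the monotonicity of the Fisher information, $I_j\le\nu_j\mathbf 1_{\{y_j>0\}}+\varepsilon$. Moreover, $I_j\to\nu_j\mathbf 1_{\{y_j>0\}}$ pointwise as $\varepsilon\to0$. Since the $\dot y_j$ are bounded, both claims hold for small $\varepsilon$, the second by dominated convergence. ∎

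## V. Exact limits to power

### A. Maximal power for an arbitrary temperature profile

A *multiplier* is a bounded, measurable, nonnegative, $\tau$-periodic function $\mu$. It plays the role of a price for the force used at each time. For a multiplier $\mu$ and an interval $J$, set

$$
q:=\frac1{1+\mu},\qquad\Theta:=(1+2\mu)T,\qquad\Theta_J:=\frac{\int_Jq\,\Theta\,dt}{\int_Jq\,dt}.
$$

We call $J=[a,b]$ *rising* if $0<b-a\le\tau$ and $\Theta_{[a,t]}\le\Theta_J$ for all $t\in(a,b]$. We call $\mu$ *admissible* if

$$
\int_Jq\,(\Theta-\Theta_J)^2\,dt\le4\int_J\mu\,T^2\,dt\qquad\text{for every rising interval }J. \tag{11}
$$

It is convenient to introduce

$$
\ell(t,\vartheta):=\frac q4(\Theta-\vartheta)^2-\mu T^2=\frac q4(T+\vartheta)^2-\vartheta T .
$$

The integral $\int_J\ell(t,\vartheta)\,dt$ is least at $\vartheta=\Theta_J$. So the inequality in (11) holds as soon as this integral is nonpositive for some $\vartheta$.

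We will use multipliers that are parametrized by a positive function $\theta(t)$:

$$
\mu=\frac{(T-\theta)^2}{4\theta T},\qquad q=\frac{4\theta T}{(T+\theta)^2},\qquad\Theta=\frac{T^2+\theta^2}{2\theta},\qquad \ell=\frac q4(\vartheta-\theta)\Big(\vartheta-\frac{T^2}\theta\Big). \tag{12}
$$

The last three formulas follow from the first. In particular, every constant $\theta>0$ gives an admissible multiplier.

Call a mode *regular* if it is Lipschitz, vanishes somewhere, and has nonnegative load. The first lemma below explains condition (11). The second shows that the load can be switched off on a small set of times at little cost.

**Lemma 4.** *If $\mu$ is admissible, then $w(y)\le\int_0^\tau\mu\phi_y^2\,dt$ for every mode $y$. Conversely, a multiplier that satisfies this inequality for every regular mode is admissible.*

**Lemma 5.** *Let $y$ be a regular mode and $B$ a measurable periodic set. There is a Lipschitz mode $\tilde y$ with $0\le\phi_{\tilde y}\le\phi_y\mathbf 1_{B^c}$ and*

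$$
w(\tilde y)\ge w(y)-2r\,\|\phi_y\|_{L^2(0,\tau)}\,\|\phi_y\mathbf 1_B\|_{L^2(0,\tau)} .
$$

The proofs are in Appendices C and D.

**Theorem 6.** *For every temperature profile, the supremum of the power over feasible cycles in all dimensions is*

$$
P_{\max}=M\,\inf\Big\{\frac1\tau\int_0^\tau\mu\,dt\ :\ \mu\text{ admissible}\Big\}. \tag{13}
$$

*Proof.* By Proposition 3 i) and Lemma 4, every cycle and every admissible $\mu$ satisfy

$$
\tau P\le\int_0^\tau\mu F\,dt. \tag{14}
$$

This gives the upper bound in (13).

For the lower bound, let $V$ be the infimum of $\int_0^\tau\mu\,dt$ over admissible $\mu$. Let $\mathcal K$ be the set of pairs $(z,f)\in\mathbb R\times L^1(0,\tau)$ such that

$$
z\le\sum_j\nu_jw(y_j),\qquad f\ge\sum_j\nu_j\phi_{y_j}^2
$$

for some finite, possibly empty, family of regular modes with positive weights. This is a convex cone.

We claim that $(V,1)$ lies in the closure of $\mathcal K$. Otherwise, the Hahn–Banach theorem provides $\alpha\in\mathbb R$ and $\mu\in L^\infty$ with

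$$
\alpha z\le\int\mu f\quad\text{on }\mathcal K,\qquad \alpha V>\int\mu .
$$

Testing with $(0,f)$, $f\ge0$, shows that $\mu\ge0$. Since $V\ge0$, it follows that $\alpha>0$, and we normalize to $\alpha=1$. By Lemma 4, $\mu$ is admissible. But $\int\mu<V$, a contradiction.

Thus there is a sequence of weighted families whose total works $z_n=\sum\nu_jw(y_j)$ and total squared loads $f_n=\sum\nu_j\phi_{y_j}^2$ satisfy

$$
\liminf z_n\ge V,\qquad\|(f_n-1)_+\|_{L^1}\to0 .
$$

It remains to enforce the constraint pointwise. Fix $\varepsilon>0$ and let $B_n=\{f_n>1+\varepsilon\}$. Then

$$
\int_{B_n}f_n\le(1+1/\varepsilon)\,\|(f_n-1)_+\|_{L^1}\to0 .
$$

Apply Lemma 5 with $B=B_n$ to each mode of the $n$th family. The new total squared load is at most $f_n\mathbf 1_{B_n^c}\le1+\varepsilon$. By the Cauchy–Schwarz inequality, the total work decreases by at most

$$
2r\Big(\int_0^\tau f_n\Big)^{1/2}\Big(\int_{B_n}f_n\Big)^{1/2}\to0 .
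$$

Multiply the weights by $M/(1+2\varepsilon)$ and apply Proposition 3 ii) with $\delta$ small. The resulting cycles are feasible, and they show that $\tau P_{\max}\ge MV/(1+2\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 2.** Condition (11) is unchanged when time or temperature is rescaled. Hence $P_{\max}/M$ depends only on the shape of the profile, and fast driving offers no advantage. Also, the constant $\theta=T_h$ in (12) gives $\mu=\frac14(T_h/T-1)(1-T/T_h)$. The bound of [8, Prop. 4] is therefore never tight for a nonconstant profile.

### B. Maximal power of the Carnot-like cycle

Now let $T=T_c$ on $(-t_c,0)$ and $T=T_h>T_c$ on $(0,t_h)$, with $t_c,t_h>0$ and $\tau=t_c+t_h$. Put $c=1/r$. For a parameter $\theta_0\in[c,1)$, define

$$
q_0=\frac{4c\theta_0}{(c+\theta_0)^2},\qquad K=t_c\,q_0(1-c^2),\qquad t_0=t_c\,\frac{c(\theta_0-c)(1+\theta_0)}{(\theta_0+c)(1-\theta_0)} .
$$

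As $\theta_0$ increases, $t_0$ increases from $0$ to $\infty$. Let $\bar\theta$ be the value at which $t_0=t_h$. For $\theta_0\in[c,\bar\theta]$, define $\theta_1\in[\theta_0,1)$ and $R(\theta_0)$ by

$$
\frac1{1-\theta_1}=\frac1{1-\theta_0}+\frac{2(t_h-t_0)}K, \tag{15}
$$

$$
R(\theta_0)=\frac{c^2(1+\theta_0)^2}{(c+\theta_0)^2}+\frac{q_0^2(1-c)}8\Big[\theta_1-\theta_0+\frac c{\theta_0}-\frac c{\theta_1}+(1+c)\log\frac{\theta_1}{\theta_0}\Big]. \tag{16}
$$

The proof will identify $R$ as the fraction of the force budget used on the cold stroke. At $\bar\theta$ the bracket vanishes, so $R(\bar\theta)<1$. Consequently, if $R(c)>1$, the equation $R(\theta_0)=1$ has a root in $(c,\bar\theta)$.

**Theorem 7.** *Let $\theta_0=c$ if $R(c)\le1$. Otherwise let $\theta_0\in(c,\bar\theta)$ be any root of $R(\theta_0)=1$. For the Carnot-like profile,*

$$
P_{\max}=\frac M\tau\Big[t_c\frac{(\theta_0-c)^2}{4c\theta_0}+t_0\frac{(1-\theta_0)^2}{4\theta_0}+\frac K8\log\frac{\theta_1}{\theta_0}\Big]. \tag{17}
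$$

*Proof.* By Remark 2 we may take $T_h=1$ and $T_c=c$. We construct a multiplier, show that it is admissible, and then show that it is optimal in (13).

*The multiplier.* Let $\theta(t)=\theta_0$ on $[-t_c,t_0]$. On $[t_0,t_h]$ let $\theta$ solve $\dot\theta=2(1-\theta)^2/K$, so that $\theta(t_h)=\theta_1$. Define $\mu$ by (12) and extend it periodically. On $[t_0,t_h]$ we have $\mu\,dt=K\,d\theta/(8\theta)$. Hence the integral of $\mu$ over a period is the bracket in (17).

For $b\in[t_0,t_h]$ we claim that

$$
\int_{-t_c}^bq\,dt=\frac K{1-\theta(b)^2},\qquad\int_{-t_c}^bq\,\Theta\,dt=\frac{K\theta(b)}{1-\theta(b)^2}. \tag{18}
$$

At $b=t_0$, the first integral is $t_cq_0+t_cq_0\frac{\theta_0^2-c^2}{1-\theta_0^2}=\frac K{1-\theta_0^2}$. Also, $q(\Theta-\theta_0)=2T\frac{T-\theta_0}{T+\theta_0}$ integrates to zero over $[-t_c,t_0]$, by the definition of $t_0$. So (18) holds at $t_0$. For $b>t_0$, both sides of the first identity have derivative $4\theta/(1+\theta)^2$, and both sides of the second have derivative $2(1+\theta^2)/(1+\theta)^2$. This proves (18), and in particular $\Theta_{[-t_c,b]}=\theta(b)$.

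It follows that

$$
E(b):=\int_{-t_c}^b\ell(t,\theta(b))\,dt=0\qquad\text{for }0\le b\le t_h. \tag{19}
$$

Indeed, for $b\le t_0$ the integrand vanishes by (12). For $b>t_0$,

$$
E'(b)=\ell(b,\theta(b))+\frac{\dot\theta(b)}2\int_{-t_c}^bq\,(\theta(b)-\Theta)\,dt=0 .
$$

*Admissibility.* On the hot stroke $\Theta$ is nonincreasing and greater than $1$. On the cold stroke it equals the constant $\Theta_c=(c^2+\theta_0^2)/(2\theta_0)\le\theta_0<1$. Thus $\Theta$ is nonincreasing on $(0,\tau)$. If a rising interval has no multiple of $\tau$ in its interior, then $\Theta$ is constant on it, and the inequality in (11) is trivial.

Any other rising interval can be translated to $J=[-a,b]$, with $a,b>0$ and $a+b\le\tau$. The rising property implies that

$$
\Theta\big((-a)^+\big)\le\Theta_J\le\Theta(b^-).
$$

If $b>t_h$, then $\Theta(b^-)=\Theta_c<\Theta_J$, which is impossible. If $a>t_c$, then $\Theta((-a)^+)>1$. In that case $J$ omits only hot times from a full period, so (18) gives

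$$
\int_Jq\,(\Theta-1)\,dt\le\int_{-t_c}^{t_h}q\,(\Theta-1)\,dt=-\frac K{1+\theta_1}<0 .
$$

Then $\Theta_J<1$, which is again impossible.

Therefore $a\le t_c$ and $b\le t_h$. Since $\theta(b)\ge\theta_0\ge c^2/\theta_0$, formula (12) shows that $\ell(t,\theta(b))\ge0$ on the cold stroke. Hence $\int_J\ell(t,\theta(b))\,dt\le E(b)=0$, and $\mu$ is admissible. This part of the proof applies to every $\theta_0\in[c,\bar\theta)$.

*Optimality.* For $\vartheta\in(\theta_0,\theta_1]$, let $b(\vartheta)\in(t_0,t_h]$ be the time at which $\theta=\vartheta$. Define

$$
y_\vartheta(t)=\frac12\int_{-t_c}^tq\,(\vartheta-\Theta)\,dt'\quad\text{on }[-t_c,b(\vartheta)],\qquad y_\vartheta=0\quad\text{on }[b(\vartheta),t_h].
$$

This function increases strictly on the cold stroke and then decreases strictly. By (18) it reaches zero at $b(\vartheta)$. It is thus a mode, with load $\frac q2(T+\vartheta)$ on $(-t_c,b(\vartheta))$ and zero afterwards. By (10), (18) and (19),

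$$
w(y_\vartheta)-\int_0^\tau\mu\,\phi_{y_\vartheta}^2\,dt=E(b(\vartheta))=0. \tag{20}
$$

We superpose these modes with the positive measure

$$
\nu(d\vartheta)=\frac{1-\vartheta^2}{2\vartheta^3}\,d\vartheta+\frac{(1+\theta_1)^2}{4\theta_1^2}\,\delta_{\theta_1}\qquad\text{on }(\theta_0,\theta_1].
$$

It satisfies

$$
\int_{[\theta,\theta_1]}(1+\vartheta)^2\,\nu(d\vartheta)=\frac{(1+\theta)^4}{4\theta^2},\qquad\theta_0\le\theta\le\theta_1, \tag{21}
$$

as one checks at $\theta_1$ and by differentiation. Let $f=\int\phi_{y_\vartheta}^2\,\nu(d\vartheta)$. By (12) and (21), $f=1$ on the hot stroke. On the cold stroke, we write $(c+\vartheta)^2=\big(\frac{c+\vartheta}{1+\vartheta}\big)^2(1+\vartheta)^2$ and integrate by parts using (21). This gives

$$
f=\frac{q_0^2}4\Big[\frac{(c+\theta_0)^2(1+\theta_0)^2}{4\theta_0^2}+\frac{1-c}2\int_{\theta_0}^{\theta_1}\frac{(1+\vartheta)(c+\vartheta)}{\vartheta^2}\,d\vartheta\Big]=R(\theta_0).
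$$

If $\theta_0=c$, then $\mu=0$ on the cold stroke. Our choice of $\theta_0$ therefore ensures that $f\le1$ and $\mu f=\mu$. For any admissible $\mu'$, Lemma 4 and (20) yield

$$
\int_0^\tau\mu'\,dt\ge\int_0^\tau\mu'f\,dt\ge\int w(y_\vartheta)\,\nu(d\vartheta)=\int_0^\tau\mu f\,dt=\int_0^\tau\mu\,dt .
$$

So $\mu$ attains the infimum in (13). ∎

The optimal superposition compresses all its modes throughout the cold stroke. During the hot stroke they reach their thresholds one after another. Each then stops using force, and its share of the budget passes to the modes that are still expanding.

**Corollary 8.** *Consider the Carnot-like profile.*

*i) If $1<r\le e^4$, then for all $t_h,t_c>0$,*

$$
P_{\max}=\frac M8\,\frac{t_c}{\tau}\Big(1-\frac1{r^2}\Big)\log\frac{(r+1)t_c+2r^2t_h}{(r+1)t_c+2r\,t_h}. \tag{22}
$$

*ii) For fixed $t_h,t_c>0$, as $r\to\infty$,*

$$
P_{\max}=(1+o(1))\,M\,\frac{t_c}\tau\sqrt{\frac{\log r}2}.
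$$

*Proof.* i) For $\theta_0=c$ we have $q_0=1$ and $t_0=0$. By (15), $\theta_1/c$ is then the argument of the logarithm in (22). The bracket in (16) increases with $\theta_1$, and $\theta_1<1$, so

$$
R(c)\le\frac{1+c^2}2+\frac{1-c^2}8\log r .
$$

This is at most $1$ when $\log r\le4$. In that case (17) reduces to (22).

ii) For $\theta_0=c\to0$ we have $\theta_1\to2t_h/(t_c+2t_h)$, so $R(c)\to\infty$. For large $r$, Theorem 7 therefore selects a root of $R=1$. Write this root as $\theta_0=kc$, so that $q_0=4k/(1+k)^2$.

The nonlogarithmic terms in the bracket of (16) add up to a number in $[0,2]$. Hence $R=1$ implies $k^2\le8+4\log r$. It follows that $\theta_0\to0$ and $t_0=O(c)$. Since $K\le t_c$, (15) shows that $\theta_1$ stays away from zero. Thus $\log(\theta_1/\theta_0)\sim\log r$.

Now $R=1$ forces $q_0\to0$, that is, $k\to\infty$. The first term of (16) then tends to zero, so $q_0^2\log r\to8$ and $k\sim\sqrt{2\log r}$. The first and third terms in the bracket of (17) are each asymptotic to $t_ck/4$, and the second is $O(1/k)$. ∎

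**Remark 3** (The lower bound in [7])**.** The main theorem of [7] also states that $P_{\max}\ge\frac M8\frac{(r-1)^2}{r+1}$. The cycle used there is a fast scalar Gaussian one with equal strokes. Its standard deviation $\sigma$ satisfies

$$
\frac{T_c}\sigma=\sqrt M\,\frac{r+3}{2(r+1)},\qquad|\dot\sigma|=\sqrt M\,\frac{r-1}{2(r+1)} .
$$

For such a cycle $F=(T/\sigma-\dot\sigma)^2$. This equals $M$ on the cold stroke, but $M(r+1)^2/4$ on the hot one. When (1) is imposed on both strokes, the constant $\theta=\sqrt{T_hT_c}$ in (12) gives $P_{\max}\le M(\sqrt r-1)^2/(4\sqrt r)$. This is below the stated value for every $r>1$. The upper bound (2) is unaffected.

**Remark 4** (Quadratic potentials)**.** Let $d=1$, $U=\frac12a(t)x^2$ and $\rho_t=N(0,\sigma^2)$, and put $p=a\sigma$. Then $F=p^2$, $\dot\sigma=T/\sigma-p$ and $\dot Q=p\dot\sigma$. For a feasible cycle,

$$
\dot Q-\sqrt M\,\dot\sigma=(\sqrt M-p)(p-T/\sigma)\le M/4 .
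$$

These engines never deliver more than $M/4$, whereas $P_{\max}$ is unbounded in $r$. The gain comes from modes that relax on many time scales. A similar square root of a logarithm governs the length of gradient-flow paths of quadratic functions [14].

### C. The trade-off between power and efficiency

For the Carnot-like profile, let $Q_h=\int_0^{t_h}\dot Q\,dt$ and $Q_c=-\int_{-t_c}^0\dot Q\,dt$. When $Q_h>0$, the efficiency is $\eta=1-Q_c/Q_h$. The Carnot efficiency is $\eta_C=1-1/r$. For $0<\omega<r$, define

$$
L(\omega)=\log\frac{(r+\omega)t_c+2r^2t_h}{(r+\omega)t_c+2r\omega t_h},\qquad G(\omega)=\frac{Mt_c}8\Big(\frac1\omega-\frac\omega{r^2}\Big)L(\omega).
$$

Both factors of $G$ are positive and have negative derivative, so $G>0$ and $G'<0$. For $1\le\omega<r$, set

$$
P_\omega=\frac{G(\omega)-(\omega-1)G'(\omega)}\tau,\qquad\eta_\omega=\frac{\tau P_\omega}{G(\omega)-\omega G'(\omega)} .
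$$

**Theorem 9.** *Let $1<r\le e^4$ and $1\le\omega<r$. There is a sequence of feasible cycles, of unrestricted dimension, with $(P,\eta)\to(P_\omega,\eta_\omega)$. Every feasible cycle with $\eta\ge\eta_\omega$ has $P\le P_\omega$. Moreover, along every sequence of feasible cycles with $P\to P_{\max}$, the efficiency converges to*

$$
\eta_1=\frac{\eta_C}2\cdot\frac{r+1}{r+\sinh(L(1))/L(1)}<\frac{\eta_C}2. \tag{23}
$$

*Proof.* Given a cycle and $\omega\in(0,r)$, run the cold stroke $\omega$ times as fast, with potential $\omega U$ and temperature $\omega T_c$. This preserves (4). It is a bijection onto the cycles with temperature ratio $r/\omega$ and stroke durations $t_h$ and $t_c/\omega$. It multiplies $Q_c$ by $\omega$, and it multiplies $F$ by $\omega^2$ on the cold stroke.

For the new profile, consider the multiplier from the proof of Theorem 7 with the smallest value of $\theta_0$. It is admissible for every temperature ratio, and it vanishes on the cold stroke. Applying (14), we find that every feasible cycle of the original problem satisfies

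$$
Q_h-\omega Q_c\le G(\omega)\qquad\text{for all }0<\omega<r. \tag{24}
$$

If $\omega\ge1$, feasible cycles for the new profile transform back into feasible cycles. Since $1<r/\omega\le e^4$, Corollary 8 i) shows that the supremum of the left side of (24) is exactly $G(\omega)$.

Take any sequence that approaches this supremum. Inequality (24) at another point $\omega'$ gives

$$
\limsup\,(\omega-\omega')Q_c\le G(\omega')-G(\omega).
$$

Letting $\omega'\to\omega$ from both sides shows that $Q_c\to-G'(\omega)$. Hence $Q_h\to G(\omega)-\omega G'(\omega)$, and $(P,\eta)\to(P_\omega,\eta_\omega)$.

Next, if a feasible cycle has $\eta\ge\eta_\omega$, then $P>0$ and

$$
G(\omega)\ge Q_h-\omega Q_c=\tau P\Big(\omega-\frac{\omega-1}\eta\Big)\ge\tau P\Big(\omega-\frac{\omega-1}{\eta_\omega}\Big)=\frac P{P_\omega}\,G(\omega).
$$

Thus $P\le P_\omega$.

Finally, the sequences with $P\to P_{\max}$ are the maximizing sequences for $\omega=1$. Let $A_1$ and $A_2$ be the numerator and denominator in $L(1)$. Then

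$$
rA_2-A_1=(r^2-1)t_c,\qquad rA_1-A_2=(r^2-1)(t_c+2rt_h).
$$

These identities give $(r^2-1)L'(1)=-2r\sinh L(1)$. Substituting into $\eta_1=G(1)/(G(1)-G'(1))$ yields (23). ∎

Since $G$ has a double zero at $\omega=r$, we have $(P_\omega,\eta_\omega)\to(0,\eta_C)$ as $\omega\to r$. The curve in Theorem 9 thus runs all the way from maximal power to Carnot efficiency.

## VI. Concluding remarks

Under the force constraint of [7], an overdamped engine in any dimension is dominated by a superposition of scalar modes. Conversely, every finite superposition of Lipschitz modes can be realized to arbitrary accuracy. This reduction gives the sharp dimension-free bound on power for every temperature profile, and it makes the Carnot-like cycle exactly solvable.

The engines that approach the bound use potentials with very many wells in very many dimensions, and we do not propose them as designs. They show that no argument based on (1) alone can give a better dimension-free bound. A smaller limit must use further information, such as the number of degrees of freedom or the spatial resolution of the actuator.

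## Appendix

### A. Proof of Lemma 1

Write $\rho^\lambda=H_{s_\rho(\lambda)}\rho$, and similarly $\sigma^\lambda$. Both states have Fisher information at most $\lambda$. De Bruijn's identity and the layer-cake formula give

$$
S(\rho^\lambda)-S(\rho)=\int_0^{s_\rho(\lambda)}I(H_s\rho)\,ds=\lambda s_\rho(\lambda)+\int_\lambda^\infty s_\rho .
$$

In particular, $s_\rho$ is integrable at infinity. Define

$$
\delta=s_\rho-s_\sigma,\qquad e(\lambda)=S(\rho^\lambda)-S(\sigma^\lambda),\qquad D(\lambda)=\tfrac12W_2(\rho^\lambda,\sigma^\lambda)^2 .
$$

Then

$$
e(\lambda)-\lambda\delta(\lambda)=S(\rho)-S(\sigma)+\int_\lambda^\infty\delta. \tag{25}
$$

The functions $\delta$ and $e$ are continuous and locally of bounded variation, and (25) gives $de=\lambda\,d\delta$.

Let $\kappa<\lambda$. Apply (7) first to move $\rho^\lambda$ to $\rho^\kappa$, and then to move $\sigma^\lambda$ to $\sigma^\kappa$. This yields

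$$
D(\kappa)-D(\lambda)\le\big(s_\rho(\kappa)-s_\rho(\lambda)\big)\big(S(\rho^\kappa)-S(\sigma^\lambda)\big)-\big(s_\sigma(\kappa)-s_\sigma(\lambda)\big)\,e(\kappa).
$$

Sum this inequality over the intervals of a partition of $[\kappa,\lambda]$, and let the mesh tend to zero. The entropies are continuous in the level, and $s_\rho,s_\sigma$ are monotone, so

$$
D(\kappa)-D(\lambda)\le-\int_\kappa^\lambda e\,d\delta .
$$

The function $\Phi=e\delta-\frac12\lambda\delta^2$ satisfies $d\Phi=e\,d\delta-\frac12\delta^2d\lambda$. Therefore

$$
D(\kappa)-\Phi(\kappa)+\frac12\int_\kappa^\lambda\delta^2\le D(\lambda)-\Phi(\lambda).
$$

Let $\lambda\to\infty$. Since $s_\rho,s_\sigma\le d/(2\lambda)$, we have $D(\lambda)\to\frac12W_2(\rho,\sigma)^2$, $e(\lambda)\to S(\rho)-S(\sigma)$ and $\Phi(\lambda)\to0$. On the left, (8) applied in both directions gives $e(\kappa)^2\le2\kappa D(\kappa)$. Hence

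$$
D(\kappa)-\Phi(\kappa)\ge\frac{(e(\kappa)-\kappa\delta(\kappa))^2}{2\kappa}.
$$

Using (25), we conclude that

$$
\frac1\kappa\Big(S(\rho)-S(\sigma)+\int_\kappa^\infty\delta\Big)^2+\int_\kappa^\infty\delta^2\le W_2(\rho,\sigma)^2\qquad\text{for all }\kappa>0 .
$$

Letting $\kappa\to0$ gives the inequality in (9). It follows that $\delta$ is also integrable near zero, and the first term then forces the identity in (9). ∎

### B. Proof of Lemma 2

Choose $\beta\in(0,\frac12)$ with $\nu\beta/(1-\beta)<\varepsilon/2$. Set $\alpha=\beta\varepsilon/(2s_*)$ and $p=2/\beta$.

By Shannon's theorem for the Gaussian channel [11, Thm. 9.1.1], there are finite sets $\mathcal C_n\subset\mathbb R^n$, contained in the ball of radius $\sqrt{2np}$ about the origin, with two properties. First, $\frac1n\log|\mathcal C_n|\to\frac12\log(1+p)$. Second, a uniformly distributed point of $\mathcal C_n$ can be recovered, with error probability tending to zero, after noise $N(0,2\,\mathrm{Id})$ is added.

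Let $\pi_n$ be the uniform measure on $\mathcal C_n$, and put

$$
h_n(s)=\frac2nS(H_s\pi_n)-\log(4\pi e).
$$

This function is concave, with $h_n'(s)=\frac2nI(H_s\pi_n)\le1/s$. It satisfies

$$
h_n(s)\le\frac2n\log|\mathcal C_n|+\log s,\qquad h_n(s)\le\log(p+s),\qquad h_n(1)\to\log(1+p).
$$

The first relation says that the mutual information between input and output is at most $\log|\mathcal C_n|$. The second is the Gaussian maximum-entropy bound. The third follows from Fano's inequality. By concavity,

$$
\liminf h_n'(1-\alpha)\ge\frac{-\log(1-\alpha)}\alpha>1,\qquad\limsup h_n'(1+\alpha)\le\frac1\alpha\log\frac{p+1+\alpha}{p+1}<\beta .
$$

Thus, for large $n$, we have $1\le h_n'\le1/(1-\beta)$ on $[1-\beta,1-\alpha]$, and $h_n'\le\beta$ on $[1+\alpha,\infty)$.

Let $g_0$ be the image of $H_{1-\beta}\pi_n$ under $x\mapsto\kappa x$, where $\kappa^2=s_*/(\alpha+\beta)$. With $\nu_0=n/(2\kappa^2)$,

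$$
I(H_sg_0)=\nu_0\,h_n'(1-\beta+s/\kappa^2).
$$

Since $(s_*-\varepsilon)/\kappa^2\le\beta-\alpha$, this lies in $[\nu_0,\nu_0/(1-\beta)]$ for $s\le s_*-\varepsilon$. It is at most $\beta\nu_0$ for $s\ge s_*$.

Fix such an $n$ with $\nu_0>\nu$, and set

$$
g=\xi g_0+(1-\xi)\,N(0,\Lambda\,\mathrm{Id}),\qquad\xi=\nu/\nu_0 .
$$

By convexity, $I(H_sg)\le\xi I(H_sg_0)+n/\Lambda$ for all $s\ge0$. This gives both required upper bounds when $\Lambda$ is large. As $\Lambda\to\infty$, the density $H_sg$ converges pointwise to $\xi H_sg_0$, and so do the gradients. Fatou's lemma gives $\liminf I(H_{s_*-\varepsilon}\,g)\ge\nu$. For large $\Lambda$, the lower bound on $[0,s_*-\varepsilon]$ follows by monotonicity in $s$. ∎

### C. Proof of Lemma 4

By (10),

$$
w(y)-\int_0^\tau\mu\phi_y^2\,dt=-\int_0^\tau\Big(\frac{\dot y^2}q+\Theta\dot y+\mu T^2\mathbf 1_{\{y>0\}}\Big)dt. \tag{26}
$$

Suppose that $\mu$ is admissible. Subtracting $\min y$ from $y$ does not decrease (26), so we may assume that $y$ vanishes somewhere. It then suffices to show that each component $(a,b)$ of $\{y>0\}$ makes a nonpositive contribution. Note that $b-a\le\tau$.

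We use the least concave majorant, as in isotonic regression. Let $m(t)=\int_a^tq$, and define the Lipschitz function $\Gamma$ by $\Gamma(m(t))=\int_a^tq\Theta$. Let $\hat\Gamma$ be its least concave majorant on $[0,m(b)]$, and set $\hat\Theta(t)=\hat\Gamma'(m(t))$. This function is bounded and nonincreasing. Since $y\ge0$ and $y(a)=y(b)=0$,

$$
\int_a^b\hat\Theta\,\dot y\,dt=-\int_a^by\,d\hat\Theta\ge0 .
$$

Completing the square, we obtain

$$
-\int_a^b\Big(\frac{\dot y^2}q+\Theta\dot y\Big)dt\le-\int_a^b\Big(\frac{\dot y^2}q+(\Theta-\hat\Theta)\dot y\Big)dt\le\frac14\int_a^bq\,(\Theta-\hat\Theta)^2dt .
$$

At almost every time at which $\hat\Gamma(m(t))=\Gamma(m(t))$, we have $\hat\Theta=\Theta$. The remaining times form disjoint intervals $J_k$, over each of which $\hat\Gamma$ is a chord of $\Gamma$ lying above it. The closure of each $J_k$ is therefore rising, and $\hat\Theta=\Theta_{J_k}$ on $J_k$. By (11), the right side is at most $\sum_k\int_{J_k}\mu T^2\le\int_a^b\mu T^2$, as required.

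For the converse, let $J=[a,b]$ be rising. Define $y(t)=\frac12\int_a^tq(\Theta_J-\Theta)$ on $J$, and $y=0$ on $[b,a+\tau]$. The rising property gives $y\ge0$, and $T+\dot y=\frac q2(T+\Theta_J)>0$ on $J$. So $y$ is a regular mode. Using $\int_J\dot y=0$ in (26), we get

$$
0\ge w(y)-\int_0^\tau\mu\phi_y^2\,dt\ge\frac14\int_Jq\,(\Theta-\Theta_J)^2dt-\int_J\mu T^2dt .
$$

This is (11). ∎

### D. Proof of Lemma 5

Write $\phi=\phi_y$, choose $a$ with $y(a)=0$, and work on $[a,a+\tau]$. We remove the load on $B$ and apply Skorokhod's reflection at zero [15]:

$$
k(t)=\int_a^t\phi\,\mathbf 1_B,\qquad m(t)=\max_{[a,t]}(k-y),\qquad\tilde y=y-k+m .
$$

These functions are Lipschitz. Since $k$ is nondecreasing, $0\le m\le k$, and so $0\le\tilde y\le y$. In particular $\tilde y$ vanishes at both ends and is a mode. On $\{\tilde y>0\}$ we have $y>0$, and $m$ is locally constant. Hence

$$
\phi_{\tilde y}=\phi\,\mathbf 1_{B^c}\mathbf 1_{\{\tilde y>0\}} .
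$$

Let $Z=\{\tilde y=0<y\}\setminus B$. Almost everywhere on $Z$ we have $0=\dot{\tilde y}=\phi-T+\dot m$. There $T-\phi=\dot m\ge0$, and so $\phi\le T_h$. Consequently,

$$
w(y)-w(\tilde y)=\int_{B\cup Z}\phi(T-\phi)\le T_h\int_B\phi+T_h\,m(a+\tau)\le2T_h\int_B\phi .
$$

Let $A$ be the measure of $\{y>0\}$ in one period. Since $\int\dot y=0$,

$$
T_cA\le\int_{\{y>0\}}T=\int\phi\le A^{1/2}\|\phi\|_{L^2}.
$$

Therefore $\int_B\phi\le A^{1/2}\|\phi\mathbf 1_B\|_{L^2}\le T_c^{-1}\|\phi\|_{L^2}\|\phi\mathbf 1_B\|_{L^2}$, which completes the proof. ∎
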